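# Dual Ascent for Infinite-Horizon Chance-Constrained Control: Unique Deterministic Solutions, Feasible Iterates, and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted optimal control under a bound on the probability of ever leaving a safe set. Cordiano, He, and De Schutter recently stated that dual ascent for this problem converges to an optimal and feasible deterministic policy. We show that this fails under their assumptions, and we prove a stronger conclusion for a class of nonlinear systems with strongly convex input cost and nondegenerate noise. The safe set and the state cost need not be convex. For a suitably spread initial state, the cost of the greedy policy is Lipschitz in the multiplier, and its risk is Lipschitz in the logarithm of the multiplier. The optimal policy is then unique and deterministic, and dual ascent converges to it. An explicit step size keeps every iterate feasible with an $O(1/k)$ cost gap, and bisection achieves an $O(2^{-k})$ gap. For a fixed initial state, only the first input may need randomization, and we characterize the best deterministic policy exactly.

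## I. Introduction

A safety requirement for a stochastic system often concerns its whole lifetime: the probability that a failure ever occurs must be small. Lagrange duality reduces such a joint chance constraint to a price on failure, after which dynamic programming applies. The difficulty is to return from the optimal price to a usable controller, since a minimizer of the Lagrangian can be infeasible or suboptimal [2].

One remedy is randomization. For finite horizons, Ono et al. [3] and Schmid et al. [4] mix two complete control strategies, and [4] computes the mixture by bisection. Another is to modify the Lagrangian. Augmented Lagrangian methods give last-iterate guarantees for stochastic policies [5]. The regularized method of [6] gives approximately feasible deterministic policies, assuming concavity of a regularized action-value function. For atomless models, deterministic Markov policies are known to suffice [7], but this does not say that a dual method finds one. Recovery from the ordinary Lagrangian is available for risk-constrained linear-quadratic control [8]. In the continuous-time analysis [9], continuity of the risk in the multiplier enters as a hypothesis.

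The closest work is that of Cordiano, He, and De Schutter [1], who treat the infinite horizon by state augmentation. Their main claim, based on [1, Prop. 4], is that dual ascent yields an optimal and feasible deterministic Markov policy. The proof takes for granted that the risks of the iterates converge. Section VII gives a scalar linear system that satisfies all their assumptions and has no optimal deterministic policy. Additional hypotheses are therefore unavoidable.

We give hypotheses on the model data under which the claim holds and can be strengthened. Our contributions are as follows.

*1) Regularity without convexity:* We prove explicit Lipschitz bounds for the greedy policy, its cost, and its undiscounted risk as the multiplier varies (Proposition 3 and Theorem 1). They hold for every instance in the class, without regularizing or perturbing it.

*2) Uniqueness:* We describe all optimal policies, including randomized and history-dependent ones (Theorem 2). After the first step, they all coincide with a single deterministic feedback.

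*3) Feasible iterates and rates:* We prove last-iterate convergence of the scheme of [1] and give two exactly feasible variants with explicit rates (Theorem 3). We also identify the best deterministic policy from a fixed initial state and bound the effect of learning errors (Propositions 4 and 5).

Sections II and III set up the problem and its dual. Section IV proves the sensitivity bounds, which Sections V and VI apply. Section VII contains the counterexamples, and Section VIII concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}(Y,Z)=\sup_E|\mathbb P(Y\in E)-\mathbb P(Z\in E)|$. If a Borel function $W$ takes values in an interval of length $M$, then
$$|\mathbb EW(Y)-\mathbb EW(Z)|\le M\,\mathrm{TV}(Y,Z).\tag{1}$$

We use three standard facts about minimization over a compact set.

- The partial minimum of a jointly lower semicontinuous (lsc) function is lsc and is attained by a Borel selector [10, Prop. 7.33].
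- Suppose a function is Borel in a parameter and continuous in the decision variable. Minimizing it over a measurable correspondence with nonempty compact values gives a Borel value, a measurable correspondence of minimizers, and a Borel selector [11, Thm. 18.19].
- Increasing limits of lsc functions commute with minimization.

### B. Problem statement

Consider $x_{t+1}=f(x_t,u_t,d_t)$ with $x_t\in\mathbb R^n$ and $u_t\in\mathcal U\subset\mathbb R^m$. The disturbances are i.i.d. and independent of $x_0$. The initial state lies in the safe set $\mathcal X$ and may be fixed or random. Let $\Gamma$ be the set of Borel, randomized, history-dependent policies. For $\gamma\in(0,1)$, define
$$C(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\ell(x_t,u_t),\qquad R(\pi)=\mathbb P^\pi(\exists t:\ x_t\notin\mathcal X).$$
Given $\varepsilon\in[0,1)$, the problem is
$$V^\star=\inf\{C(\pi):\ \pi\in\Gamma,\ R(\pi)\le\varepsilon\}.\tag{2}$$
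A *solution* is a feasible policy of cost $V^\star$.

**Assumption 1.** The maps $f$ and $\ell$ are continuous, $0\le\ell\le\bar\ell$ for some $\bar\ell>0$, $\mathcal X$ is closed, and $\mathcal U$ is compact.

These conditions are implied by those of [1]. To state the additional ones, fix $B\in\mathbb R^{p\times m}$ and $\sigma>0$. Call a random vector $Y\in\mathbb R^p$ *diffuse* if
$$\mathrm{TV}(Y+Bv,Y)\le\sigma|v|\qquad\forall v\in\mathbb R^m.$$

**Assumption 2.** The set $\mathcal U$ is convex with nonempty interior, and for $u\in\mathcal U$,
$$f(x,u,d)=g(a(x)+Bu,d),\qquad \ell(x,u)=q(x)+r(u).$$
Here $a$ and $g$ are continuous, and $r$ is $L_r$-Lipschitz and $\mu$-strongly convex on $\mathcal U$, with $\mu>0$. There is $\nu>0$ such that, for every $y\in\mathbb R^p$, the vector $a(g(y,d))$ is diffuse and
$$\mathrm{TV}\big(g(y+Bv,d),g(y,d)\big)\le\nu|v|\qquad\forall v\in\mathbb R^m.$$

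Mixtures of diffuse laws are diffuse, so $a(x_t)$ is diffuse for all $t\ge1$ under every policy. We speak of a *diffuse start* if $a(x_0)$ is also diffuse, which may require enlarging $\sigma$. Our constants are
$$\bar C=\frac{\bar\ell}{1-\gamma},\quad \kappa=m(1+\sigma\operatorname{diam}\mathcal U),\quad L=L_r+\nu\gamma\bar C,\quad K=\frac{2\kappa\nu L}{\mu(1-\gamma)}.$$
None of them depends on $\mathcal X$.

If $d$ has a density of bounded variation, such as a uniform or truncated Gaussian density on a box, then $\mathrm{TV}(d+w,d)\le\mathrm{const}\cdot|w|$. The conditions on the dynamics thus hold, with $a$ the identity, in the following cases.

1. The system is $x^+=h(x+Bu)+d$, with $h$ Lipschitz and $d$ as above. This includes linear systems with an invertible state matrix, however underactuated, and the unicycle with its heading as a state and the heading increment as input.
2. An *arbitrary* continuous plant $f_0$ is driven through a noisy incremental actuator:
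$$z^+=f_0(z,w+u+e,d'),\qquad w^+=w+u+e+e'.$$
Here $x=(z,w)$, the variables $e,e',d'$ are independent, and $e,e'$ have densities of bounded variation. The noise $e$ provides $\nu$, and $e'$ provides $\sigma$.

## III. Tractable Reformulation

### A. State augmentation

We use the safety flag of [4] and the discount state of [1]. Let $s=(x,\xi,\phi)\in\mathbb R^n\times\{0,1\}\times(0,1]$ and $s_0=(x_0,1,1)$, with dynamics
$$F(s,u,d)=\big(f(x,u,d),\ \xi\mathbf 1_{f(x,u,d)\in\mathcal X},\ \gamma\phi\big).$$
From a general state $s$, the cost is $\mathbb E\sum_t\phi_t\ell(x_t,u_t)$ and the risk is $\lim_t\mathbb E[1-\xi_t]$. With this convention, the first-violation flag of [1] is not needed. The value functions below differ from those of [1] only by the constant $\lambda$ at states reached after the first violation, so the minimizing inputs are the same.

Write $PW(s,u)=\mathbb E_dW(F(s,u,d))$. Assumption 2 and (1) give the following property.

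**(P)** Fix $\xi$ and $\phi$. Suppose the Borel function $W$ takes values in an interval of length $M$ on the states with last coordinate $\gamma\phi$. Then $PW(s,u)=G(a(x)+Bu)$ for a bounded Borel $G$, and $u\mapsto G(y+Bu)$ is $\nu M$-Lipschitz for every $y$.

### B. Lagrange dual framework

For $\lambda\ge0$, let $J_\lambda(s)$ be the infimum over policies of the cost plus $\lambda$ times the risk, starting from $s$. Set
$$Q_\lambda=\phi\ell+PJ_\lambda,\qquad A_\lambda(s,u)=Q_\lambda(s,u)-J_\lambda(s).$$
The next statement is standard dynamic programming. We include the proof because the risk is undiscounted.

**Proposition 1.** Under Assumption 1, $J_\lambda(s)=\min_uQ_\lambda(s,u)$, and the minimum is attained by a Borel selector. For every policy and every initial law of the augmented state,
$$C(\pi)+\lambda R(\pi)=\mathbb EJ_\lambda(s_0)+\sum_{t\ge0}\mathbb E^\pi A_\lambda(s_t,u_t).\tag{3}$$

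*Proof.* Let $J^0=\lambda(1-\xi)$ and $J^{k+1}=\min_u\{\phi\ell+PJ^k\}$. By induction, $J^k$ is lsc, nonincreasing in $\xi$, and satisfies $J^k\le J^{k+1}\le\phi\bar C+\lambda$. For the semicontinuity, note that the next flag is upper semicontinuous because $\mathcal X$ is closed. Hence $J^k\circ F$ is lsc in $(s,u)$, and so is $PJ^k$ by Fatou's lemma.

The increasing limit $J^\infty$ therefore satisfies the Bellman equation, with a Borel minimizer. For any policy,
$$\mathbb E\Big[\sum_{t<N}\phi_t\ell+J^k(s_N)\Big]\le\mathbb E\Big[\sum_{t<N+k}\phi_t\ell+\lambda(1-\xi_{N+k})\Big]\le C(\pi)+\lambda R(\pi).$$
Let $k\to\infty$. Since $J^\infty\ge\lambda(1-\xi)$, it follows that $\mathbb E[\sum_{t<N}\phi_t\ell+J^\infty(s_N)]$ tends to $C(\pi)+\lambda R(\pi)$ as $N\to\infty$. Telescoping gives (3) with $J^\infty$ in place of $J_\lambda$. The series is nonnegative and vanishes for the minimizing selector, so $J^\infty=J_\lambda$. ∎

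We call any Borel minimizer $\pi_\lambda$ of $Q_\lambda$ *greedy*. The dual function $D(\lambda)=\mathbb EJ_\lambda(s_0)-\lambda\varepsilon$ is concave, 1-Lipschitz, and at most $V^\star$. By (3), for all $\lambda,\lambda'\ge0$,
$$D(\lambda')\le D(\lambda)+(\lambda'-\lambda)\big(R(\pi_\lambda)-\varepsilon\big),\tag{4}$$
$$C(\pi_\lambda)\le V^\star+\lambda\big(\varepsilon-R(\pi_\lambda)\big).\tag{5}$$

If some policy has risk at most $\varepsilon-\zeta$ with $\zeta>0$, then $\lambda R(\pi_\lambda)\le\bar C+\lambda(\varepsilon-\zeta)$. In that case $\pi_{\bar\lambda}$ is feasible for $\bar\lambda=\bar C/\zeta$, and (4) shows that $D$ has a maximizer in $[0,\bar\lambda]$.

## IV. Sensitivity to the Multiplier

Assumptions 1 and 2 are in force throughout Sections IV–VI. The function $Q_\lambda(s,\cdot)$ is generally nonconvex, and its minimizer can jump as $\lambda$ varies. We show that these jumps average out over a diffuse state.

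### A. Stability of nonconvex minimizers

Almost-everywhere uniqueness for strictly convex displacement costs is familiar from optimal transport [12], [13]. We need a quantitative version. The proof borrows two devices: approximating a minimizer by a Gibbs mean [14], and bounding a Gibbs variance by averaging over a random parameter, as in disordered spin systems [15].

**Proposition 2.** Let $Y$ be diffuse. For $i=0,1$, let
$$\Phi_i(y,u)=c_i(u)+G_i(y+Bu),$$
where $c_i$ is continuous and $\mu_i$-strongly convex on $\mathcal U$ with $\mu_i>0$, $G_i$ is bounded and Borel, and $\Phi_i$ is continuous in $u$. Then $\Phi_i(Y,\cdot)$ almost surely has a unique minimizer $u^i(Y)$ on $\mathcal U$. If $(\Phi_1-\Phi_0)(y,\cdot)$ is $M$-Lipschitz for every $y$, then
$$\mathbb E|u^1(Y)-u^0(Y)|\le\kappa M\int_0^1\frac{d\tau}{(1-\tau)\mu_0+\tau\mu_1}.\tag{6}$$

*Proof. Step 1: a variance bound.* Consider one such function $\Phi=c+G$, with modulus $\mu'$. Let $b(y)$ and $T(y)$ be the mean and the trace of the covariance of the probability density on $\mathcal U$ proportional to $e^{-\Phi(y,u)}$. We claim that
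$$\mu'\,\mathbb ET(Y)\le\kappa.\tag{7}$$

For $j\ge1$ and $u\in\mathbb R^m$, set
$$c^j(u)=\tfrac{\mu'}2|u|^2+\min_{w\in\mathcal U}\big\{c(w)-\tfrac{\mu'}2|w|^2+j|u-w|^2\big\}.$$
The second term is the Moreau envelope of a convex function. Thus $c^j$ is $\mu'$-strongly convex with a Lipschitz gradient, and it increases to $c$ on $\mathcal U$ and to $+\infty$ elsewhere.

Define $b^j,T^j$ using the density on $\mathbb R^m$ proportional to $e^{-c^j(u)-G(y+Bu)}$. These weights have a common Gaussian majorant, and their integrals are bounded away from zero. Hence $b^j,T^j$ are bounded uniformly in $(j,y)$ and converge pointwise to $b,T$.

After the substitution $z=u+v$, the vector $v+b^j(y+Bv)$ is the mean of the density proportional to $e^{-c^j(z-v)-G(y+Bz)}$. It is therefore continuously differentiable in $v$, and no derivative of $G$ appears. Let $\langle\cdot\rangle$ denote the average over two independent samples $u,u'$ of the relevant density. Differentiating under the integral gives
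$$m+\operatorname{div}_vb^j(y+Bv)=\tfrac12\big\langle(u-u')^\top(\nabla c^j(u)-\nabla c^j(u'))\big\rangle\ge\mu'T^j(y+Bv).$$
Average over $v\in[0,h]^m$, apply the divergence theorem, and let $j\to\infty$. With $e_l$ the $l$-th unit vector and $E_l$ the face $\{v_l=0\}$ of the cube, we obtain
$$\frac{\mu'}{h^m}\int_{[0,h]^m}T(y+Bv)\,dv\le m+\frac1{h^m}\sum_{l=1}^m\int_{E_l}\big[b_l(y+Bv+hBe_l)-b_l(y+Bv)\big]dv.$$

Now put $y=Y$ and take expectations. Since $b$ takes values in $\mathcal U$, (1) bounds the expectation of each bracket by $\sigma h\operatorname{diam}\mathcal U$. The right side is thus at most $\kappa$. Also by (1), $\mathbb ET(Y+Bv)\to\mathbb ET(Y)$ as $v\to0$. Letting $h\to0$ proves (7).

*Step 2: interpolation.* Let $H=\Phi_1-\Phi_0$ and $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. For $\beta>0$, let $b_{\beta,\tau}$ and $T_{\beta,\tau}$ correspond to $\beta(\Phi_0+\tau H)$, which has modulus $\beta\mu_\tau$. Then
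$$|\partial_\tau b_{\beta,\tau}|=\tfrac\beta2\big|\big\langle(u-u')(H(y,u)-H(y,u'))\big\rangle\big|\le\beta MT_{\beta,\tau}.$$
Integrating in $\tau$ and using (7), we obtain a bound independent of $\beta$:
$$\mathbb E|b_{\beta,1}(Y)-b_{\beta,0}(Y)|\le\kappa M\int_0^1\frac{d\tau}{\mu_\tau}.\tag{8}$$

*Step 3: passage to minimizers.* Every nonempty relatively open subset of $\mathcal U$ has positive volume, and $\Phi_i$ is continuous in $u$. As $\beta\to\infty$, the densities therefore concentrate near $\arg\min\Phi_i(y,\cdot)$, and every limit point of $b_{\beta,i}(y)$ lies in the convex hull of that set.

Fix $i$ and a coordinate $l$. Let $w_-(y)$ and $w_+(y)$ be the least and greatest values of $u_l$ on $\arg\min\Phi_i(y,\cdot)$; both are Borel. For $\delta>0$, every minimizer of $\Phi_i-\delta u_l$ has $u_l\ge w_+$, and every minimizer of $\Phi_i+\delta u_l$ has $u_l\le w_-$. Applying (8) and Fatou's lemma to these two functions gives
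$$\mathbb E[w_+(Y)-w_-(Y)]\le2\kappa\delta/\mu_i.$$
Since $\delta$ and $l$ are arbitrary, the minimizer is almost surely unique. Hence $b_{\beta,i}(Y)\to u^i(Y)$ almost surely, and (8) yields (6). ∎

### B. Sensitivity of the policy, the cost, and the risk

**Proposition 3.** Let $s_t$ be generated by any policy, with $t\ge1$, or with $t\ge0$ for a diffuse start. For each $\lambda\ge0$, the minimizer of $Q_\lambda(s_t,\cdot)$ is almost surely unique. For $0\le\lambda'<\lambda$,
$$\mathbb E|\pi_\lambda(s_t)-\pi_{\lambda'}(s_t)|\le\frac\kappa\mu\min\Big\{\nu\gamma^{-t}(\lambda-\lambda'),\ L\log\frac\lambda{\lambda'}\Big\},\tag{9}$$
where the logarithm is $+\infty$ if $\lambda'=0$.

*Proof.* The term $\phi q(x)$ does not affect minimizers. By (P), Proposition 2 applies with $Y=a(x_t)$, $\phi=\gamma^t$, and either fixed value of $\xi$. This gives uniqueness. When $\xi=0$, the difference $Q_\lambda-Q_{\lambda'}$ is constant. It therefore suffices to prove (9) with $s_t$ replaced by $(x_t,1,\gamma^t)$.

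Since $0\le J_\lambda-J_{\lambda'}\le\lambda-\lambda'$, the function $Q_\lambda-Q_{\lambda'}$ is $\nu(\lambda-\lambda')$-Lipschitz in $u$. Both moduli equal $\gamma^t\mu$, so (6) gives the first bound.

For the second, put $\theta=1/\lambda$ and $\theta'=1/\lambda'$. The function $\theta J_\lambda$ is the infimum of the risk plus $\theta$ times the cost. Hence $0\le\theta'J_{\lambda'}-\theta J_\lambda\le(\theta'-\theta)\phi\bar C$, and (P) shows that
$$\theta'Q_{\lambda'}-\theta Q_\lambda\ \text{ is }\ (\theta'-\theta)\phi L\text{-Lipschitz in }u.\tag{10}$$
The moduli are now $\theta\phi\mu$ and $\theta'\phi\mu$. The right side of (6) equals $(\kappa L/\mu)\log(\theta'/\theta)$. ∎

Let $\eta$ be a possibly randomized rule for choosing $u_0$. Denote by $\eta\oplus\pi_\lambda$ the policy that uses $\eta$ at time zero and $\pi_\lambda$ afterwards, and by $C_\eta(\lambda)$ and $R_\eta(\lambda)$ its cost and risk. By Proposition 3, these do not depend on how ties in $\pi_\lambda$ are broken.

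Neither bound in (9) is summable in $t$, which is an obstacle because the risk is undiscounted. We overcome it by showing that, at late times, the two greedy inputs have almost the same risk.

**Theorem 1.** For every $\eta$, the functions $C_\eta$ and $R_\eta$ are continuous on $[0,\infty)$. For $0<\lambda'<\lambda$,
$$0\le R_\eta(\lambda')-R_\eta(\lambda)\le K\log\frac\lambda{\lambda'},\qquad 0\le C_\eta(\lambda)-C_\eta(\lambda')\le K(\lambda-\lambda').\tag{11}$$
For a diffuse start, the same statements hold for $R(\pi_\lambda)$ and $C(\pi_\lambda)$, and $D$ is continuously differentiable.

*Proof.* Write $\delta R=R_\eta(\lambda')-R_\eta(\lambda)$ and $\delta C=C_\eta(\lambda)-C_\eta(\lambda')$. By (3), $\eta\oplus\pi_\lambda$ minimizes $C+\lambda R$ among policies starting with $\eta$, and likewise for $\lambda'$. Comparing the two policies gives
$$\lambda'\,\delta R\le\delta C\le\lambda\,\delta R,\tag{12}$$
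also when $\lambda'=0$. In particular, $\delta R\ge0$ and $\delta C\ge0$.

Let $V_{\rm cost}(s)\in[0,\phi\bar C]$ and $V_{\rm risk}(s)\in[1-\xi,1]$ be the cost and risk of $\pi_\lambda$ from $s$. Define
$$A_{\rm cost}=\phi\ell+PV_{\rm cost}-V_{\rm cost},\qquad A_{\rm risk}=PV_{\rm risk}-V_{\rm risk}.$$
Both vanish at $u=\pi_\lambda(s)$. By (P), they are Lipschitz in $u$ with constants $\phi L$ and $\nu$, respectively. Moreover, $A_\lambda=A_{\rm cost}+\lambda A_{\rm risk}$.

Run the system under $\eta\oplus\pi_{\lambda'}$, and put $\Delta_t=|\pi_{\lambda'}(s_t)-\pi_\lambda(s_t)|$. Since $V_{\rm cost}(s_t)\le\gamma^t\bar C$, telescoping gives the performance-difference identity [16]
$$-\delta C=\sum_{t\ge1}\mathbb EA_{\rm cost}(s_t,u_t).\tag{13}$$
Applying (3) to both policies gives $-\delta C+\lambda\,\delta R=\sum_{t\ge1}\mathbb EA_\lambda(s_t,u_t)$. Both series converge absolutely, so
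$$\delta R=\sum_{t\ge1}\mathbb EA_{\rm risk}(s_t,u_t).\tag{14}$$

Let $\lambda'>0$, with $\theta,\theta'$ as in (10). Since $u_t$ minimizes $Q_{\lambda'}(s_t,\cdot)$, (10) implies
$$0\le\theta A_\lambda(s_t,u_t)\le(\theta'-\theta)\gamma^tL\Delta_t.$$
Using $A_{\rm risk}=\theta A_\lambda-\theta A_{\rm cost}$ and the two Lipschitz constants, we obtain
$$|A_{\rm risk}(s_t,u_t)|\le\min\{\nu,\ \gamma^tL/\lambda'\}\,\Delta_t.$$
Pair the first entry of this minimum with the first bound in (9), and the second entry with the second bound. With $z_t=\gamma^tL/(\nu\lambda')$ and $\log(\lambda/\lambda')\le(\lambda-\lambda')/\lambda'$, equation (14) gives
$$\delta R\le\frac{\kappa\nu L}\mu\,\frac{\lambda-\lambda'}{\lambda'}\sum_{t\ge0}\min\{z_t^{-1},z_t\}\le K\,\frac{\lambda-\lambda'}{\lambda'}.$$
The last step holds because the terms with $z_t\ge1$ and those with $z_t<1$ each sum to at most $1/(1-\gamma)$. Apply this estimate and (12) on each interval of a partition of $[\lambda',\lambda]$, and let the mesh tend to zero. This proves (11).

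For continuity at zero, take $\lambda'=0$. Then (12) gives $\delta C\le\lambda$. Telescoping up to time $N$ and using (9) gives
$$R_\eta(\lambda)=\mathbb EV_{\rm risk}(s_N)-\sum_{t=1}^{N-1}\mathbb EA_{\rm risk}(s_t,u_t)\ge\mathbb P^{\eta\oplus\pi_0}(\xi_N=0)-\frac{\kappa\nu^2\lambda}\mu\sum_{t<N}\gamma^{-t}.$$
Letting $\lambda\downarrow0$ and then $N\to\infty$ shows that $\liminf_{\lambda\downarrow0}R_\eta(\lambda)\ge R_\eta(0)$. Monotonicity gives the reverse inequality.

For a diffuse start, (9) also holds at $t=0$. The same argument then applies to $\pi_\lambda$ and $\pi_{\lambda'}$, with all sums starting at zero. Finally, (4) and continuity give $D'(\lambda)=R(\pi_\lambda)-\varepsilon$. ∎

## V. Dual-Ascent Algorithm

### A. Optimal policies

**Theorem 2.** Let $\lambda^\star$ maximize $D$. In both cases below, $V^\star=D(\lambda^\star)$.

1. For a diffuse start, every greedy policy $\pi_{\lambda^\star}$ solves (2). Every solution in $\Gamma$ satisfies $u_t=\pi_{\lambda^\star}(s_t)$ almost surely for all $t\ge0$.
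2. For a fixed $x_0$, let $\mathcal U^\star=\arg\min_uQ_{\lambda^\star}(s_0,u)$. Up to null sets, the solutions are exactly the policies $\eta\oplus\pi_{\lambda^\star}$ with
$$\eta(\mathcal U^\star)=1,\qquad R_\eta(\lambda^\star)\le\varepsilon,\qquad\lambda^\star\big(R_\eta(\lambda^\star)-\varepsilon\big)=0.\tag{15}$$
Some such $\eta$ is supported on at most two points. If $\mathcal U^\star$ is a singleton, the conclusions of part 1 hold.

*Proof.* Taking $\lambda'=\lambda^\star$ in (4) gives
$$R(\pi_\lambda)\le\varepsilon\ \text{ for }\lambda>\lambda^\star,\qquad R(\pi_\lambda)\ge\varepsilon\ \text{ for }\lambda<\lambda^\star.\tag{16}$$
By (3), every policy satisfies
$$C(\pi)-D(\lambda^\star)=\lambda^\star\big(\varepsilon-R(\pi)\big)+\sum_{t\ge0}\mathbb E^\pi A_{\lambda^\star}(s_t,u_t).\tag{17}$$
For a feasible policy, every term on the right is nonnegative.

For a diffuse start, (16) and Theorem 1 imply $R(\pi_{\lambda^\star})\le\varepsilon$, with equality if $\lambda^\star>0$. Thus $\pi_{\lambda^\star}$ is feasible and makes (17) vanish, so it is a solution and $V^\star=D(\lambda^\star)$. Any other solution must also make every term vanish. Its inputs then minimize $Q_{\lambda^\star}(s_t,\cdot)$ almost surely, and Proposition 3 identifies them.

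For a fixed $x_0$, write $C_u,R_u$ when $\eta$ is the point mass at $u$. By (P), these functions are Lipschitz in $u$, uniformly in $\lambda$. By Theorem 1 they are jointly continuous in $(u,\lambda)$, and so is $Q_\lambda(s_0,u)=C_u(\lambda)+\lambda R_u(\lambda)$. Every limit point of $\pi_\lambda(s_0)$ as $\lambda\to\lambda^\star$ therefore belongs to $\mathcal U^\star$.

By (16), approaching $\lambda^\star$ from above gives $u^+\in\mathcal U^\star$ with $R_{u^+}(\lambda^\star)\le\varepsilon$. If $\lambda^\star=0$, the point mass at $u^+$ satisfies (15). Otherwise, approaching from below gives $u^-\in\mathcal U^\star$ with $R_{u^-}(\lambda^\star)\ge\varepsilon$, and a mixture of $u^-$ and $u^+$ satisfies (15). The characterization now follows from (17) and Proposition 3, as before. ∎

The singleton condition concerns a single $m$-dimensional minimization, and it can be guaranteed from the data. Suppose $g(y,d)=y+d$ and the density $\varrho$ of $d$ satisfies
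$$\int|\varrho(z+Bv)-2\varrho(z)+\varrho(z-Bv)|\,dz\le\nu_2|v|^2.$$
The symmetric second differences of $Q_{\lambda^\star}(s_0,\cdot)$ are then at least $(\mu-\nu_2(\bar C+\lambda^\star))|v|^2$. Hence $\mu>\nu_2(\bar C+\lambda^\star)$ suffices.

### B. Convergence analysis

The iteration of [1] is
$$\lambda_{k+1}=\max\big\{0,\ \lambda_k+\alpha_k\big(R(\pi_{\lambda_k})-\varepsilon\big)\big\}.\tag{18}$$
We also consider bisection, as in [4], given $\bar\lambda>0$ with $\pi_{\bar\lambda}$ feasible. If $\pi_0$ is feasible, it is optimal by (5), and no search is needed. Otherwise, start from $[\lambda^-,\lambda^+]=[0,\bar\lambda]$. At each step, replace one endpoint by the midpoint so as to preserve
$$R^-:=R(\pi_{\lambda^-})>\varepsilon\ge R(\pi_{\lambda^+})=:R^+.$$

**Theorem 3.** The following statements hold for any choice of greedy policies.

1. *Last-iterate convergence.* Suppose $D$ has a maximizer, $\alpha_k\ge0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. Then $\lambda_k$ converges to a maximizer $\lambda^\star$. Along the trajectories of any policy, $\mathbb E|\pi_{\lambda_k}(s_t)-\pi_{\lambda^\star}(s_t)|\to0$ for $t\ge1$, uniformly in $t$ if $\lambda^\star>0$. If the start is diffuse, or is fixed with $\mathcal U^\star$ a singleton, then
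$$C(\pi_{\lambda_k})\to V^\star,\qquad R(\pi_{\lambda_k})\to R(\pi_{\lambda^\star})\le\varepsilon.$$
2. *Feasible iterates.* For a diffuse start, take $\lambda_0=\bar\lambda$ and $\alpha_k=\lambda_k/(1+K)$ in (18). Then, for every $k\ge0$,
$$R(\pi_{\lambda_k})\le\varepsilon,\qquad C(\pi_{\lambda_k})-V^\star\le\frac{(1+K)\bar\lambda}{k+1}.$$
3. *Geometric rate.* Perform $k$ bisection steps. For a diffuse start, the deterministic policy $\pi_{\lambda^+}$ is feasible and
$$C(\pi_{\lambda^+})-V^\star\le K\bar\lambda\,2^{-k}.$$
For a fixed start, let $\eta$ choose $\pi_{\lambda^-}(s_0)$ with probability $\omega=(\varepsilon-R^+)/(R^--R^+)$, and $\pi_{\lambda^+}(s_0)$ otherwise. Then $\eta\oplus\pi_{\lambda^+}$ is feasible, with cost at most $V^\star+(1+K)\bar\lambda\,2^{-k}$.

*Proof.* 1) For any maximizer $\lambda^\circ$, (4) and (18) give the usual supergradient estimate
$$(\lambda_{k+1}-\lambda^\circ)^2\le(\lambda_k-\lambda^\circ)^2-2\alpha_k\big(D(\lambda^\circ)-D(\lambda_k)\big)+\alpha_k^2.$$
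Thus $|\lambda_k-\lambda^\circ|$ converges, and $\sum\alpha_k(D(\lambda^\circ)-D(\lambda_k))<\infty$. Some subsequence consequently tends to a maximizer $\lambda^\star$. Choosing $\lambda^\circ=\lambda^\star$ gives convergence of the whole sequence.

Convergence of the inputs follows from (9). Convergence of the cost and risk follows from Theorems 1 and 2. For a fixed start, we also use the joint continuity and the limit-point property established in the proof of Theorem 2.

2) Write $R_k=R(\pi_{\lambda_k})$, and suppose inductively that $\lambda_k>0$ and $R_k\le\varepsilon$. Set $z=(\varepsilon-R_k)/(1+K)$, so that $0\le z\le1/(1+K)$. Then $\lambda_{k+1}=(1-z)\lambda_k>0$, and (11) gives
$$0\le R_{k+1}-R_k\le K\log\frac1{1-z}\le\frac{Kz}{1-z}\le\varepsilon-R_k.$$
So every iterate is feasible. The numbers
$$\lambda_k(\varepsilon-R_k)=(1+K)(\lambda_k-\lambda_{k+1})$$
are nonincreasing and sum to at most $(1+K)\bar\lambda$. The rate now follows from (5).

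3) Let $w=\lambda^+-\lambda^-=\bar\lambda2^{-k}$. By continuity, the cost bound in (11) extends to $\lambda'=0$. Inequality (5) gives $C(\pi_{\lambda^-})\le V^\star$. For a diffuse start, we conclude that $C(\pi_{\lambda^+})\le V^\star+Kw$.

For a fixed start, consider first the mixture of the complete policies $\pi_{\lambda^-}$ and $\pi_{\lambda^+}$, with weights $\omega$ and $1-\omega$. Its risk is $\varepsilon$. By (5), its cost is at most
$$V^\star+(1-\omega)(\varepsilon-R^+)w\le V^\star+w.$$
In the first component, replace $\pi_{\lambda^-}$ by $\pi_{\lambda^+}$ at all times $t\ge1$. By Theorem 1, this does not increase the risk and adds at most $Kw$ to the cost. The resulting policy is $\eta\oplus\pi_{\lambda^+}$. ∎

As in [1], each iteration involves an exact inner minimization and an exact risk evaluation. Bisection does not require knowledge of $K$.

### C. The best deterministic policy from a fixed state

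When even one random input is unacceptable, the optimal cost is obtained by exchanging the two optimizations in the dual problem $\sup_\lambda\min_u[Q_\lambda(s_0,u)-\lambda\varepsilon]$. Strict feasibility is not needed.

**Proposition 4.** Let $x_0$ be fixed and (2) be feasible. The least cost of a feasible deterministic, possibly history-dependent, policy equals
$$\min_{u\in\mathcal U}\ \sup_{\lambda\ge0}\ \big[Q_\lambda(s_0,u)-\lambda\varepsilon\big].$$
It is attained by a deterministic Markov policy on the augmented state.

*Proof.* Denote the supremum by $v(u)$. This function is lsc, so it has a minimizer. By (3), every feasible policy with first input $u$ costs at least $v(u)$. It remains to attain $v(u)$ whenever it is finite, and to show that it is finite somewhere.

Let $\rho(s)$ be the infimum of the risk from $s$. The function $W_\lambda=J_\lambda-\lambda\rho$ lies in $[0,\phi\bar C]$ and increases with $\lambda$ to a limit $W_\infty$. Thus $J_\lambda/\lambda\to\rho$ uniformly, so $\rho$ is Borel and $\rho=\min_uP\rho$. The Bellman equation becomes
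$$W_\lambda=\min_u\{\phi\ell+PW_\lambda+\lambda(P\rho-\rho)\}.$$
The expression in braces is continuous in $u$ and nondecreasing in $\lambda$. Hence
$$W_\infty(s)=\min\{\phi\ell(x,u)+PW_\infty(s,u):\ P\rho(s,u)=\rho(s)\}.$$

Let $\pi_\infty$ be a Borel minimizer. Under $\pi_\infty$, the process $\rho(s_t)$ is a martingale that dominates $1-\xi_t$, so the risk is $\rho$. By telescoping, the cost is $W_\infty$. Consequently, $u\oplus\pi_\infty$ has risk $\rho_u:=P\rho(s_0,u)$, and its cost is the increasing limit of $Q_\lambda(s_0,u)-\lambda\rho_u\in[0,\bar C]$. There are three cases.

- If $\rho_u>\varepsilon$, then $v(u)=\infty$.
- If $\rho_u=\varepsilon$, then $u\oplus\pi_\infty$ is feasible and has cost $v(u)$.
- If $\rho_u<\varepsilon$, then $R_u(\lambda)\le\rho_u+\bar C/\lambda<\varepsilon$ for large $\lambda$. By Theorem 1, some $\lambda\ge0$ satisfies $R_u(\lambda)\le\varepsilon$ and $\lambda(R_u(\lambda)-\varepsilon)=0$. The policy $u\oplus\pi_\lambda$ is then feasible, with cost $Q_\lambda(s_0,u)-\lambda\varepsilon\le v(u)$.

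Feasibility of (2) gives $\min_u\rho_u=\rho(s_0)\le\varepsilon$, so $\min v$ is finite. The policies above are Markov because $\phi_t=1$ only at $t=0$. ∎

## VI. Learned Value Functions

In [1], the controller is greedy for a learned approximation of $J_\lambda$. Proposition 2 bounds the effect of this approximation on the cost and on the risk separately. A related use of stability appears in [17], where it yields fast rates in unconstrained reinforcement learning.

**Proposition 5.** Let $\lambda>0$. Let $\widehat J$ be bounded and Borel, with $|\widehat J-J_\lambda|\le\delta_t$ on the states with $\phi=\gamma^t$, and put $\delta=\sum_{t\ge1}\delta_t$. Let $\widehat\pi$ be a Borel minimizer of $\phi\ell+P\widehat J$. For a diffuse start,
$$|C(\widehat\pi)-C(\pi_\lambda)|\le\frac{4\kappa\nu L}\mu\,\delta,\qquad|R(\widehat\pi)-R(\pi_\lambda)|\le\Big(2+\frac{4\kappa\nu L}\mu\Big)\frac\delta\lambda.$$
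For any start and any $\eta$, the same bounds compare $\eta\oplus\widehat\pi$ with $\eta\oplus\pi_\lambda$.

*Proof.* Run the system under $\widehat\pi$. At time $t$, apply Proposition 2 to each value of $\xi$, with $M=2\nu\delta_{t+1}$ and both moduli equal to $\gamma^t\mu$. This gives
$$\gamma^t\,\mathbb E|\widehat\pi(s_t)-\pi_\lambda(s_t)|\le4\kappa\nu\delta_{t+1}/\mu.$$
The cost bound follows by telescoping as in (13), since $A_{\rm cost}$ is $\gamma^tL$-Lipschitz. Moreover, $0\le A_\lambda(s_t,\widehat\pi(s_t))\le2\delta_{t+1}$. By (3), the two values of $C+\lambda R$ therefore differ by at most $2\delta$, which gives the risk bound. For a common first rule $\eta$, start the sums at $t=1$. ∎

## VII. Examples

### A. The first input may have to be random

Let $\varepsilon\in(0,1)$, let $d$ be uniform on $[-\frac14,\frac14]$, and take
$$x^+=-x/2+u+d,\quad\mathcal X=[-1,4],\quad\mathcal U=[-2,2],\quad x_0=4,\quad\ell=\min\{u^2,4\}.$$
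This instance is strictly feasible. It satisfies our Assumptions 1 and 2, as well as Assumptions 1–3 of [1].

The state $x_1$ is unsafe with probability $\chi(u_0)$, where $\chi(u)$ is $\frac52-2u$ clipped to $[0,1]$. If $x_1$ is safe, it lies in $[-1,1]$, and the zero input keeps the state there forever at no cost. Therefore
$$Q_\lambda(s_0,u)=u^2+\lambda\chi(u).$$
At $\lambda=\frac{25}{16}$, the minimum is $\frac{25}{16}$, attained exactly at $u=0$ and $u=\frac54$. Concavity and monotonicity of the minimum in $\lambda$ then give
$$D(\lambda)=\min\{\lambda,\tfrac{25}{16}\}-\lambda\varepsilon,\qquad\lambda^\star=\tfrac{25}{16},\qquad V^\star=\tfrac{25}{16}(1-\varepsilon).$$

A greedy policy at $\lambda^\star$ either has risk one, or has risk zero and cost $\frac{25}{16}>V^\star$. Moreover, every feasible deterministic policy has $u_0\ge\frac54-\frac\varepsilon2$, so its cost is at least
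$$V^\star+\tfrac5{16}\varepsilon+\tfrac14\varepsilon^2.$$
This contradicts the main claim of [1]. With the diminishing steps of Theorem 3, the risks along (18) take both values $0$ and $1$ infinitely often. The limit required by the Stolz–Cesàro argument in [1, Prop. 4] thus does not exist.

### B. The curvature of the input cost cannot be dropped

With the same $d$ and $\varepsilon$, take $x^+=x+u+d$, $\mathcal X=[-1,1]$, $\mathcal U=[-5,5]$, and $x_0$ uniform on $\mathcal X$. Let $\ell=q(x)\in[0,1]$ be continuous, equal to one on $\mathcal X$, and zero for $|x|\ge2$. The start is diffuse, and Assumptions 1 and 2 hold except that $\mu=0$.

Put $\lambda^\circ=\gamma/(1-\gamma)$. Every trajectory costs at least one, and every safe trajectory costs $1+\lambda^\circ$. Hence $C\ge1+\lambda^\circ(1-R)$ for every policy. The feedbacks $u=-x$ and $u=3-x$, clipped to $\mathcal U$, attain $(C,R)=(1+\lambda^\circ,0)$ and $(1,1)$, respectively. It follows that $\lambda^\star=\lambda^\circ$ and that both feedbacks are almost surely greedy at $\lambda^\star$. The first is suboptimal, and the second is infeasible.

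## VIII. Conclusions

A strongly convex input cost and noise along the input directions make an infinite-horizon chance-constrained problem regular in its multiplier, whatever the shape of the safe set. From a diffuse start, the optimal policy is unique and deterministic, and dual methods approach it through feasible deterministic policies at explicit rates. From a fixed start, the only possible randomization is in the first input.

Assumption 2 is sufficient, and we do not claim that it is necessary. In particular, it covers the two-state unicycle of [1] only after the heading is made a noisy state. Extensions to other input nonlinearities, and bounds on the work needed for the inner minimization, remain open.

## References

[1] F. Cordiano, K. He, and B. De Schutter, "Learning-based stochastic optimal control with infinite-horizon probabilistic constraints," arXiv:2608.01151, 2026.

[2] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," *IEEE Trans. Autom. Control*, vol. 69, 2024.

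[3] M. Ono, M. El Chamie, M. Pavone, and B. Açıkmeşe, "Mixed strategy for constrained stochastic optimal control," arXiv:1607.01478, 2016.

[4] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter, and J. Lygeros, "Computing optimal joint chance constrained control policies," arXiv:2312.10495, 2023.

[5] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, "Augmented Lagrangian method for last-iterate convergence for constrained MDPs," arXiv:2605.11694, 2026.

[6] S. Rozada, D. Ding, A. G. Marques, and A. Ribeiro, "Deterministic policy gradient primal-dual methods for continuous-space constrained MDPs," arXiv:2408.10015, 2024.

[7] E. A. Feinberg and A. B. Piunovskiy, "Nonatomic total rewards Markov decision processes with multiple criteria," *J. Math. Anal. Appl.*, vol. 273, 2002.

[8] A. Tsiamis, D. S. Kalogerias, A. Ribeiro, and G. J. Pappas, "Linear quadratic control with risk constraints," arXiv:2112.07564, 2021.

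[9] A. Patil et al., "Strong duality and dual ascent approach to continuous-time chance-constrained stochastic optimal control," arXiv:2511.19451, 2025.

[10] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Athena Scientific, 1996.

[11] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.

[12] W. Gangbo and R. J. McCann, "The geometry of optimal transportation," *Acta Math.*, vol. 177, 1996.

[13] C. Jimenez and F. Santambrogio, "Optimal transportation for a quadratic cost with convex constraints and applications," *J. Math. Pures Appl.*, vol. 98, 2012.

[14] S. Osher, H. Heaton, and S. Wu Fung, "A Hamilton–Jacobi-based proximal operator," *Proc. Natl. Acad. Sci. USA*, vol. 120, 2023.

[15] S. Chatterjee, "Absence of replica symmetry breaking in the random field Ising model," *Commun. Math. Phys.*, vol. 337, 2015.

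[16] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[17] Y. Duan and M. J. Wainwright, "Taming 'data-hungry' reinforcement learning? Stability in continuous state-action spaces," arXiv:2401.05233, 2024.
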